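# Optimizing Ratio with a Weakly Submodular Denominator: Warm-Started Greedy Is Nearly Query-Optimal for Every Submodular Numerator

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the minimization of $f/g$ over the subsets of $n$ elements. Here $f$ is a known monotone submodular function, and $g$ is a monotone function with submodularity ratio at least $\gamma<1$, accessed by value queries. We prove that, for every such $f$ and every query budget, a nearly optimal strategy is to restart a greedy procedure from a list of sets that does not depend on $g$. It matches the guarantee of any randomized algorithm within a factor $O(\log(n/\gamma)/(1-\gamma))$, using $\mathrm{poly}(n)$ times as many queries. Computing the list may take exponential time. For coverage functions $f$, the logarithm disappears and the list is obtained by subsampling the queries of the competing algorithm. With the same losses, we express the optimal guarantee as a correlation gap of $f$. The condition $\gamma<1$ is necessary: one simple numerator is solved exactly with fewer than $n$ queries when $\gamma=1$, while for every fixed $\gamma<1$ polynomially many queries give only an $\Omega(\sqrt{n/\log n})$ factor.

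## 1 Introduction

Balancing a cost against a utility often leads to minimizing a ratio $f/g$ of set functions. F-measure maximization is a standard example. For monotone submodular $f$ and $g$, Bai *et al.* [2016] introduced the GreedRatio algorithm. They also obtained an $O(\sqrt n\log n)$-approximation, which is tight up to logarithms when both functions are given by oracles.

Qian *et al.* [2017] allowed $g$ to be non-submodular, and bounded the performance of GreedRatio by the curvature of $f$ and the submodularity ratio of $g$. They also asked what can be gained by spending more time. Their anytime algorithm PORM adds backward, multi-path and multi-bit search. It beats GreedRatio on examples, but was only proved to have the same general guarantee.

Later work treated non-submodular numerators [Wang *et al.*, 2019] and related ratios to differences [Perrault *et al.*, 2021]. The related Red-Blue Set Cover problem, in which both functions are explicit coverage functions, has an $\tilde O(n^{1/3})$-approximation [Chlamtáč *et al.*, 2023]. The $\sqrt n$-type lower bounds hide a set inside the numerator [Goemans *et al.*, 2009; Svitkina and Fleischer, 2011; Iyer and Bilmes, 2013]. They say nothing about a given numerator, such as a cost function chosen by the user.

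We ask the question separately for each numerator. Given $f$, a lower bound $\gamma$ on the submodularity ratio of $g$ over all sets, and a budget of $T$ evaluations of $g$, what is the best possible guarantee? We answer it with WarmRatio, which runs a forward greedy search from each set in a fixed list. Our main results hold for every monotone submodular $f$, every $\gamma\in(0,1)$ and every $T$.

- The guarantee of WarmRatio is controlled by a quantity $\rho_f$, which measures how well a few modular upper bounds describe $f$ (**Theorem 1**).
- Any $\alpha$-approximation algorithm with $T$ queries yields a list of $O(Tn^2\log n)$ sets on which WarmRatio has ratio $O(\alpha\log(n/\gamma)/(1-\gamma))$. For coverage functions the ratio is $O(\alpha/(1-\gamma))$, and the conversion is explicit (**Theorem 2**).
- The quantity $\rho_f$ is, within a constant factor and a polynomial change of $T$, a conditional correlation gap of $f$ (**Theorem 3**).

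Thus, when $\gamma$ is bounded away from 1, no search mechanism, including those of PORM, has a substantially better guarantee than greedy restarts on any numerator. This compares worst cases over $g$. It does not prevent an algorithm from doing better on an individual $g$.

The characterization also reveals a discontinuity at $\gamma=1$ (**Theorem 4** and **Corollary 2**). Under cardinality and matroid constraints, passing from submodularity to a constant submodularity ratio costs only a constant factor [Das and Kempe, 2011; Chen *et al.*, 2018]. The tight loss under a cardinality constraint was found by Harshaw *et al.* [2019]. For a ratio whose numerator merely counts the groups touched, we show that the loss is nearly $\sqrt n$.

## 2 Minimizing Ratio with a Known Numerator

Let $V$ be a set of $n\ge2$ elements. All set functions are monotone and vanish on $\emptyset$. We write $f(v\mid S)=f(S\cup\{v\})-f(S)$. For a vector $w$ we write $w(S)=\sum_{v\in S}w_v$, and $\mathbf 1_S$ is the indicator vector of $S$.

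The numerator $f$ is submodular, i.e., $f(v\mid S)$ is non-increasing in $S$. Hence [Nemhauser *et al.*, 1978], for all $C,S\subseteq V$,

$$f(S)\le f(C\cup S)\le f(C)+\sum\nolimits_{v\in S}f(v\mid C).\tag{1}$$

As in [Qian *et al.*, 2017], we assume $f(v)>0$ for every $v$.

**Definition 1** (Submodularity Ratio [Das and Kempe, 2011])**.** *For $\gamma\in(0,1]$, the class $\mathcal G_\gamma$ consists of the monotone functions $g$ with $g(\emptyset)=0<g(V)$ such that, for all disjoint $S,A\subseteq V$,*

$$\sum\nolimits_{v\in A}g(v\mid S)\ge\gamma\,\big(g(S\cup A)-g(S)\big).\tag{2}$$

In the notation of Qian *et al.* [2017], this says $\gamma_{V,n}(g)\ge\gamma$. Their upper bound needs Eq. (2) only for $S=\emptyset$, whereas ours needs it for all $S$. Our lower bounds therefore also hold under their weaker promise. The class $\mathcal G_1$ consists of submodular functions.

**Definition 2** (The Problem)**.** *Fix $f$ and $\gamma$. For $g\in\mathcal G_\gamma$, let*

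$$OPT=\min\nolimits_{\emptyset\ne X\subseteq V}f(X)/g(X),$$

*where division by zero gives $\infty$. An $(\alpha,T)$-algorithm is a randomized algorithm that, for every $g\in\mathcal G_\gamma$, makes at most $T$ value queries to $g$ and outputs a nonempty set $S$, with $f(S)/g(S)\le\alpha\cdot OPT$ holding with probability at least $1/2$. It may depend arbitrarily on $f$ and $\gamma$. The infimum of the achievable $\alpha$ is denoted by $\alpha_f(\gamma,T)$.*

The numerators arising in information retrieval have a special form.

**Definition 3** (Coverage Function)**.** *Each object $v\in V$ contains a set $\Gamma(v)$ of words, and each word $e$ has a weight $c_e\ge0$. The associated coverage function maps $X$ to the total weight of $\Gamma(X)=\bigcup_{v\in X}\Gamma(v)$.*

Maximizing the F-measure for a target set $O$ uses the numerator $|O|+|\Gamma(X)|$. On nonempty sets this is a coverage function, obtained by adding a word of weight $|O|$ to every object.

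## 3 The WarmRatio Method

WarmRatio, shown in Algorithm 1, receives a list $\mathcal C$ of starting sets. For each $C\in\mathcal C$, it fixes the price of $v$ at $f(v\mid C)$ and extends $C$ by the cost-benefit greedy rule of Wolsey [1982]. Replacing $f$ by a modular upper bound is also the basis of majorization-minimization methods [Iyer and Bilmes, 2013; Bai *et al.*, 2016]. Here the bounds are chosen before $g$ is seen.

**Algorithm 1** WarmRatio Algorithm

**Input:** functions $f,g$ and a list $\mathcal C$ of subsets of $V$
**Output:** a subset of $V$
**Process:**

```
1: for each C in the list do
2:     Let S = C, and record S.
3:     while some v has g(v | S) > 0 do
4:         Among such v, choose one minimizing f(v | C) / g(v | S).
5:         Let S = S ∪ {v}, and record S.
6:     end while
7: end for
8: return a nonempty recorded set with the smallest ratio f/g
```

The following quantity measures the quality of a list. It does not involve $g$.

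**Definition 4** (Distortion)**.** *For $\lambda>0$, let*

$$c_\lambda(C,X)=f(C)+\lambda\sum_{v\in X}f(v\mid C),\qquad \rho(\mathcal C,\lambda)=\max_{X\neq\emptyset}\ \min_{C\in\mathcal C}\frac{c_\lambda(C,X)}{f(X)}.$$

*Let $\rho_f(\lambda,T)$ be the minimum of $\rho(\mathcal C,\lambda)$ over lists of at most $T$ sets.*

**Theorem 1.** *For monotone submodular $f$ and $g\in\mathcal G_\gamma$, WarmRatio makes at most $n^2|\mathcal C|$ queries to $g$ and finds a set $S$ with*

$$f(S)/g(S)\le2\rho(\mathcal C,1/\gamma)\cdot OPT.$$

*Proof.* Each start uses at most $1+n(n+1)/2\le n^2$ queries. Let $X$ be optimal, fix $C\in\mathcal C$, and put $r=\sum_{v\in X}f(v\mid C)$.

While $g(S)<g(X)/2$, Eq. (2) gives $\sum_{v\in X\setminus S}g(v\mid S)\ge\gamma g(X)/2$. So the loop continues, and the element chosen in line 4 satisfies

$$f(v\mid C)\le\frac{2r}{\gamma g(X)}\,g(v\mid S).$$

Let $S$ be the first set of this run with $g(S)\ge g(X)/2$. Summing the last inequality and using Eq. (1), we get

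$$\frac{f(S)}{g(S)}\le\frac{f(C)}{g(S)}+\frac{2r}{\gamma g(X)}\le\frac{2c_{1/\gamma}(C,X)}{g(X)}.$$

Choosing the best $C$ for $X$ proves the theorem. □

WarmRatio can be run as an anytime algorithm. For $j=0,1,2,\dots$, process optimal lists of size $2^j$ for each $\lambda\in\{1,2,4,\dots,2^n\}$. After $O(nT)$ starts the ratio is at most $4\rho_f(1/\gamma,T)$, simultaneously for all $T$ and all $\gamma\ge2^{-n}$.

## 4 Near-Optimality of WarmRatio

We now prove a converse to Theorem 1. Throughout this section $\gamma\in(0,1)$, and

$$\delta=1-\gamma,\qquad\lambda_\gamma=\delta/\gamma.$$

For the rest of the paper, put

$$T'=5n^2(\log_2n+2)(T+2),\qquad L=\begin{cases}1&\text{if $f$ is a coverage function,}\\ \lceil\log_2(n/\gamma)\rceil+2\ln n+3&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Let $f$ be monotone submodular and $\gamma\in(0,1)$. If an $(\alpha,T)$-algorithm $\mathcal A$ exists, then there is a list $\mathcal C$ of at most $T'$ sets with*

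$$\rho(\mathcal C,\lambda_\gamma)\le72L\alpha.$$

*On this list, WarmRatio is a $\frac{144L}{1-\gamma}\alpha$-approximation for every $g\in\mathcal G_\gamma$.*

*If $f$ is a coverage function, such a list is obtained with probability at least $1-2^{-n}$ as follows: run $\mathcal A$ a total of $O(n^2\log n)$ times on explicit denominators, and take $\emptyset$ and random subsets of its queries and outputs.*

Since $c_{\lambda_\gamma}\ge(1-\gamma)c_{1/\gamma}$, Theorems 1 and 2 give the following characterization.

**Corollary 1.** *For every monotone submodular $f$, every $\gamma\in(0,1)$ and every $T\ge1$,*

$$\alpha_f(\gamma,T)\ge\frac{1-\gamma}{72L}\,\rho_f(1/\gamma,T'),\qquad\alpha_f(\gamma,n^2T)\le2\rho_f(1/\gamma,T).$$

The proof idea is to run $\mathcal A$ on a denominator $g_0\le Lf$, for which no set has a good ratio. For each $X$, we construct a denominator $g_X$ for which $X$ has a very good ratio. It differs from $g_0$ only on queries that can be turned into a good starting set for $X$. To succeed on $g_X$, the algorithm must make such a query already on $g_0$.

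The comparison of a null function with a planted one follows the hidden-set method cited in Section 1. The new part is a way to plant an arbitrary set for an arbitrary $f$. It uses a concave surrogate of $f$ that is also defined on vectors with negative entries.

**Definition 5** (Smoothing)**.** *Let $B>0$ and $V_B=\{v:f(v)\le B\}$. A smoothing of $f$ at level $B$ is a differentiable, concave, coordinatewise non-decreasing function $G:\mathbb R^V\to\mathbb R$ with $G(0)=0$ and the following properties.*

*(G1) $\partial_vG(y+t\mathbf 1_{\{v\}})\ge e^{-t}\,\partial_vG(y)$ for all $y$, $v$ and $t\ge0$.*

*(G2) $G(\delta\mathbf 1_S)\le Lf(S)$ for all $S$.*

*(G3) For every $S$, with $w=\nabla G(\delta\mathbf 1_S)$, there is a random set $D$ such that*

$$\mathbb E f(D)\le G(\delta\mathbf 1_S)+2B,\qquad\mathbb E f(v\mid D)\le2w_v+\gamma B/n\quad(v\in V_B).$$

**Lemma 1.** *A coverage function has a smoothing with $L=1$ at every level, in which $D$ is a random subset of $S$.*

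*Proof.* Let $V_e$ be the set of objects containing the word $e$, and put

$$G(y)=\sum\nolimits_ec_e\big(1-\exp(-y(V_e))\big).$$

This function is concave and non-decreasing, and $\partial_vG(y)=\sum_{e\in\Gamma(v)}c_e\exp(-y(V_e))$. So (G1) holds with equality. Only the words in $\Gamma(S)$ contribute to $G(\delta\mathbf 1_S)$, which gives (G2).

Let $D$ contain each element of $S$ independently with probability $1-e^{-\delta}$. It misses a word $e$ with probability $\exp(-\delta|S\cap V_e|)$. Hence $\mathbb E f(D)=G(\delta\mathbf 1_S)$ and $\mathbb E f(v\mid D)=w_v$, which gives (G3). □

For general $f$, we use log-sum-exp smoothing [Nesterov, 2005], separately at each scale of marginal values.

**Lemma 2.** *Every monotone submodular function has a smoothing with $L=\lceil\log_2(n/\gamma)\rceil+2\ln n+3$ at every level.*

*Proof.* Let $K=\lceil\log_2(n/\gamma)\rceil$, and let $\tau$ range over the scales $B,B/2,\dots,B/2^K$. Let $a_\tau(C)$ be the indicator vector of $\{v:f(v\mid C)\ge\tau\}$. The numbers $p(C)=n^{-|C|}(1+1/n)^{-n}$ form a probability distribution on the subsets of $V$, and $-\ln p(C)\le|C|\ln n+1$. Define

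$$G_\tau(y)=-\tau\ln\sum_{C\subseteq V}p(C)\exp\Big(-\frac{f(C)}\tau-\langle a_\tau(C),y\rangle\Big),\qquad G(y)=\sum_\tau\big(G_\tau(y)-G_\tau(0)\big).$$

Each $G_\tau$ is differentiable, concave and non-decreasing. At $y=0$ the sum over $C$ lies between $p(\emptyset)\ge1/e$ and 1, so $0\le G_\tau(0)\le\tau$.

Let $\pi_{\tau,y}$ be the distribution on sets $C$ proportional to the summands. Then

$$\partial_vG_\tau(y)=\tau\Pr\nolimits_{C\sim\pi_{\tau,y}}[f(v\mid C)\ge\tau].\tag{3}$$

*Property (G1).* Increasing $y_v$ by $t$ multiplies the numerator of this probability by $e^{-t}$ and does not increase its denominator.

*Property (G2).* Order $S$ greedily by largest marginal value of $f$, and let $m_1\ge m_2\ge\cdots$ be the successive marginal values. Let $S_\tau$ be the prefix on which $m_i\ge\tau$. Every $v\in S$ has $f(v\mid S_\tau)<\tau$.

If $S_\tau=\emptyset$, then every $a_\tau(C)$ vanishes on $S$, and $G_\tau(\delta\mathbf 1_S)=G_\tau(0)$. Otherwise, keeping only the summand $C=S_\tau$ gives

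$$G_\tau(\delta\mathbf 1_S)-G_\tau(0)\le f(S_\tau)-\tau\ln p(S_\tau)\le f(S)+\tau|S_\tau|(\ln n+1).$$

There are $K+1$ scales, and $\sum_\tau\tau|S_\tau|=\sum_i\sum_{\tau\le m_i}\tau\le2f(S)$. This proves (G2).

*Property (G3).* Put $y=\delta\mathbf 1_S$. Draw $C_\tau\sim\pi_{\tau,y}$ for every scale, and let $D=\bigcup_\tau C_\tau$. Relative entropy is non-negative, so

$$0\le\tau\,\mathbb E\ln\frac{\pi_{\tau,y}(C_\tau)}{p(C_\tau)}=G_\tau(y)-\mathbb E f(C_\tau)-\tau\,\mathbb E\langle a_\tau(C_\tau),y\rangle.$$

As $y\ge0$, we get $\mathbb E f(D)\le\sum_\tau\mathbb E f(C_\tau)\le\sum_\tau G_\tau(y)\le G(y)+2B$.

Now let $v\in V_B$. Either $f(v\mid D)<B/2^K\le\gamma B/n$, or some scale satisfies $\tau\le f(v\mid D)\le2\tau$. In the second case $f(v\mid C_\tau)\ge\tau$ by submodularity. Thus

$$f(v\mid D)\le\gamma B/n+2\sum\nolimits_\tau\tau\,a_\tau(C_\tau)_v.$$

Taking expectations and using Eq. (3) completes the proof. □

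We next construct the denominators. Fix a smoothing $G$ at level $B$, a number $H\ge2B$, and a nonempty set $X$ with $f(X)\le B$. Put $M=(1-e^{-\delta})/\gamma$. From $1-e^{-\delta}\ge\delta(1-\delta/2)$ we get

$$M\ge\delta\quad\text{and}\quad M\ge\lambda_\gamma/2.\tag{4}$$

For $S\subseteq V$ and $z\in[0,1]$, define

$$d_S=\delta\mathbf 1_{X\cap S}+M\mathbf 1_{X\setminus S},\qquad y(S,z)=\delta\mathbf 1_S-zd_S,$$

$$\Phi(S,z)=G(y(S,z))+zH,\qquad h(S)=\max_{z\in[0,1]}\Phi(S,z).$$

In words, a set may claim a bonus $zH$ by taking on a debt at the elements of $X$. The null and planted denominators are

$$g_0(S)=\min\{G(\delta\mathbf 1_S),H\},\qquad g_X(S)=\min\{h(S),H\}.$$

Note that $g_0$ does not depend on $X$. We say that $S$ *reveals* $X$ if

$$G(\delta\mathbf 1_S)<H\quad\text{and}\quad\langle\nabla G(\delta\mathbf 1_S),d_S\rangle<H.$$

**Lemma 3.** *The function $g_X$ is monotone, satisfies Eq. (2), and has $g_X(X)=H$. If $S$ does not reveal $X$, then $g_X(S)=g_0(S)$. In particular, $g_X\in\mathcal G_\gamma$ whenever $\emptyset$ does not reveal $X$.*

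*Proof.* For fixed $z$, adding $v$ to $S$ changes only coordinate $v$ of $y(S,z)$. The increase is $\delta$ if $v\notin X$, and $(1-z)\delta+zM$ if $v\in X$. By Eq. (4), it always lies in $[\delta,M]$. Hence $h$ and $g_X$ are monotone. Since $y(X,1)=0$, we have $h(X)\ge H$ and $g_X(X)=H$.

We first prove Eq. (2) for $h$. Fix $S$, let $z$ attain $h(S)$, and put $w=\nabla G(y(S,z))\ge0$. For $v\notin S$, keeping this $z$ and using (G1) gives

$$h(v\mid S)\ge\int_0^\delta e^{-t}w_v\,dt=\gamma Mw_v.\tag{5}$$

The derivative of $\Phi(S,\cdot)$ at $z$ is $H-\langle w,d_S\rangle$. By the optimality of $z$,

$$(z'-z)\big(H-\langle w,d_S\rangle\big)\le0\qquad\text{for all }z'\in[0,1].$$

Let $A$ be disjoint from $S$. Coordinatewise,

$$y(S\cup A,z')-y(S,z)\le M\mathbf 1_A-(z'-z)d_S.$$

The concavity of $G$ therefore yields

$$\Phi(S\cup A,z')\le\Phi(S,z)+Mw(A)+(z'-z)\big(H-\langle w,d_S\rangle\big)\le h(S)+Mw(A).$$

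So $h(S\cup A)-h(S)\le Mw(A)$. Together with Eq. (5), this is Eq. (2) for $h$.

Truncation at $H$ preserves Eq. (2). This is trivial if $h(S)\ge H$. Otherwise, with $u=H-h(S)$,

$$\sum_{v\in A}\min\{h(v\mid S),u\}\ge\min\Big\{\sum_{v\in A}h(v\mid S),\,u\Big\}\ge\gamma\min\{h(S\cup A)-h(S),\,u\}.$$

Finally, suppose that $S$ does not reveal $X$. If $G(\delta\mathbf 1_S)\ge H$, then $g_X(S)=g_0(S)=H$. Otherwise the concave function $\Phi(S,\cdot)$ has a non-positive derivative at 0. Its maximum is then attained at 0, and $h(S)=G(\delta\mathbf 1_S)$. □

**Lemma 4.** *For every $S$ there is a random set $C_S$, whose distribution does not depend on $X$, such that if $S$ reveals $X$, then $c_{\lambda_\gamma}(C_S,X)\le18H$ with probability at least $1/2$.*

*Proof.* Take $D$ and $w=\nabla G(\delta\mathbf 1_S)$ from (G3). Obtain $C_S$ by adding to $D$ each element of $S\cap V_B$ independently with probability $\delta$.

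Suppose that $S$ reveals $X$. Concavity and $G(0)=0$ give $\delta w(S)\le G(\delta\mathbf 1_S)<H$. By Eq. (1) and (G3),

$$\mathbb E f(C_S)\le\mathbb E f(D)+\delta\sum_{v\in S\cap V_B}\mathbb E f(v\mid D)\le(H+2B)+(2H+B).$$

We have $X\subseteq V_B$, and $f(v\mid C_S)\le f(v\mid D)$ always holds. An element $v\in X\cap S$ is added with probability $\delta$, independently of $D$. So for such $v$ we have $\mathbb E f(v\mid C_S)\le\gamma\,\mathbb E f(v\mid D)$. Using $\gamma\lambda_\gamma=\delta$, (G3) and Eq. (4), we get

$$\lambda_\gamma\sum_{v\in X}\mathbb E f(v\mid C_S)\le2\delta\,w(X\cap S)+2\lambda_\gamma\,w(X\setminus S)+B\le4\langle w,d_S\rangle+B\le4H+B.$$

Thus $\mathbb E\,c_{\lambda_\gamma}(C_S,X)\le7H+4B\le9H$, and Markov's inequality applies. □

**Proof of Theorem 2.** Call a power of two a *level* if it lies in $[f(v),2nf(v))$ for some $v\in V$. There are at most $n(\log_2n+2)$ levels. For nonempty $X$, the value $f(X)$ lies between $\max_{v\in X}f(v)$ and $n$ times this number. Hence $X$ has a level $B$ with $f(X)\le B<2f(X)$.

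For each level $B$, take a smoothing from Lemma 1 or Lemma 2, and set $H=2\alpha LB\ge2B$. A *trial* runs $\mathcal A$ with the oracle $g_0$. Let $Q$ consist of $\emptyset$, the first $T$ queries, and the output, if any. The trial adds an independent sample of $C_S$ to the list for each $S\in Q$.

Fix $X$ of level $B$. We claim that, with probability at least $1/2$, some member of $Q$ reveals $X$. This is clear if $\emptyset$ reveals $X$. Otherwise $g_X\in\mathcal G_\gamma$ by Lemma 3, and we run $\mathcal A$ on $g_0$ and on $g_X$ with the same random choices.

If no member of $Q$ reveals $X$, the two runs receive the same answers and output the same set $S$. By Lemma 3 and (G2),

$$g_X(S)=g_0(S)\le Lf(S).$$

So the output has ratio at least $1/L$. For the denominator $g_X$, however,

$$\alpha\cdot OPT\le\frac{\alpha f(X)}{g_X(X)}\le\frac{\alpha B}{H}=\frac1{2L}.$$

Thus $\mathcal A$ fails on $g_X$, which happens with probability at most $1/2$. This proves the claim.

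By Lemma 4, with probability at least $1/4$ a trial produces a set $C$ with

$$c_{\lambda_\gamma}(C,X)\le18H\le72L\alpha f(X).$$

Perform $5n$ independent trials at each level. A fixed $X$ is missed with probability at most $(3/4)^{5n}<4^{-n}$. By a union bound, the list has distortion at most $72L\alpha$ with probability at least $1-2^{-n}$. It has at most $T'$ members. The guarantee of WarmRatio follows from Theorem 1 and $c_{1/\gamma}\le c_{\lambda_\gamma}/(1-\gamma)$.

For a coverage function, Lemma 1 gives the explicit denominator

$$g_0(S)=\min\Big\{H,\ \sum\nolimits_ec_e\big(1-\exp(-\delta|S\cap V_e|)\big)\Big\},$$

and $C_S$ is a random subset of $S$. □

## 5 A Formula for the Optimal Guarantee

We now describe $\rho_f$ without reference to lists. For $x\in\mathbb R_{\ge0}^V$, let $R(x)$ contain each $v$ independently with probability $1-e^{-x_v}$, and put $F(x)=\mathbb E f(R(x))$.

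**Definition 6** (Conditional Correlation Gap)**.** *For a distribution $\mu$ of a random set $X$ and an event $\mathcal E$, let $x^{\mathcal E}_v=\Pr_\mu[v\in X\mid\mathcal E]$. Define*

$$\chi_f(\lambda,T)=\sup_{B,\mu}\ \min_{\mathcal E:\ \mu(\mathcal E)\ge1/T}\frac{F(\lambda x^{\mathcal E})}{B},$$

*where $B>0$ and $\mu$ ranges over the distributions on nonempty sets with $f(X)\le B$.*

Thus $\chi_f$ measures how expensive a cheap random set becomes when its elements are sampled independently, even after $\log_2T$ bits about it are revealed. The correlation gap of Agrawal *et al.* [2010] makes this comparison in the opposite direction and without conditioning. The proof below uses the relation between independent sampling and Eq. (1) from Calinescu *et al.* [2007].

**Theorem 3.** *For every monotone submodular $f$, every $\lambda>0$ and every $T\ge1$,*

$$\chi_f(\lambda,T)\le\rho_f(\lambda,T),\qquad\rho_f(\lambda,T')\le8\chi_f(\lambda,T).$$

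*Consequently, for $\gamma\in(0,1)$,*

$$\alpha_f(\gamma,T)\ge\frac{1-\gamma}{72L}\,\chi_f(1/\gamma,T'),\qquad\alpha_f(\gamma,n^2T')\le16\,\chi_f(1/\gamma,T).$$

*Proof.* By Eq. (1), for all $C$ and $x$,

$$F(x)\le f(C)+\sum\nolimits_vx_vf(v\mid C).\tag{6}$$

Take an optimal list of at most $T$ sets, and assign each $X$ to a best member of the list. For any $B$ and $\mu$, some member $C$ is assigned an event $\mathcal E$ of probability at least $1/T$. By Eq. (6),

$$F(\lambda x^{\mathcal E})\le\mathbb E[c_\lambda(C,X)\mid\mathcal E]\le\rho_f(\lambda,T)\,B.$$

This proves the first inequality.

For the second, note that $\partial_vF(x)=\mathbb E f(v\mid R(x))$ is non-increasing in $x$. Hence

$$\langle x,\nabla F(x)\rangle\le\int_0^1\langle x,\nabla F(tx)\rangle\,dt=F(x).$$

Write $\chi=\chi_f(\lambda,T)$, and fix a level $B$ as in the proof of Theorem 2. Say that $C$ serves $X$ if $c_\lambda(C,X)\le4\chi B$. Let $\mu$ be uniform on the sets of level $B$ that are not yet served. Choose $\mathcal E$ with $\mu(\mathcal E)\ge1/T$ and $F(x)\le\chi B$, where $x=\lambda x^{\mathcal E}$.

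Draw $C=R(x)$ and, independently, draw $X$ from $\mu$ conditioned on $\mathcal E$. Then

$$\mathbb E\,c_\lambda(C,X)=F(x)+\langle x,\nabla F(x)\rangle\le2\chi B.$$

By Markov's inequality, some $C$ serves half of $\mathcal E$, and hence a $1/(2T)$ fraction of the remaining sets. After $2nT$ repetitions none remain, since $2^ne^{-n}<1$.

Over all levels we use at most $T'$ sets, and $4\chi B\le8\chi f(X)$ for every $X$ of level $B$. The bounds on $\alpha_f$ now follow from Corollary 1. □

## 6 An Illustrative Example

We apply the characterization to numerators made of many separate parts.

**Definition 7** (Replicated Numerator)**.** *Let $f_0$ be a monotone submodular function on $V_0$ with positive singleton values. Let $V$ be the disjoint union of $N$ copies $V_1,\dots,V_N$ of $V_0$, and let $f(X)=\sum_if_0(X\cap V_i)$. Choose a nonempty $X_0\subseteq V_0$ maximizing $\sum_{v\in X_0}f_0(v)/f_0(X_0)$. Denote the maximum by $\theta$, and put $\beta=f_0(X_0)/\min_{v\in V_0}f_0(v)$.*

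The proof of Lemma 2 in [Qian *et al.*, 2017] shows that GreedRatio is a $\theta/\gamma$-approximation for this numerator. By the next theorem, improving on this by more than a factor $O(L/(1-\gamma))$ requires $\log(Tn)=\Omega(\gamma N/(\beta\theta))$. The proof idea is that a cheap starting set touches few copies, so it is unlikely to help a solution spread over random copies.

**Theorem 4.** *For the numerator in Definition 7, every $\gamma\in(0,1)$ and $k=\lfloor\log_2T'\rfloor+1$,*

$$\alpha_f(\gamma,T)\ge\frac1{72L}\min\Big\{\frac{(1-\gamma)\theta}{2\gamma},\ \frac N{16\beta k}\Big\}.$$

*Proof.* If $k>N$, the bound is below 1 and there is nothing to prove. Otherwise, by Theorem 2, it suffices to exclude a list $\mathcal C$ of at most $T'$ sets with

$$\rho:=\rho(\mathcal C,\lambda_\gamma)<\min\{\lambda_\gamma\theta/2,\ N/(16\beta k)\}.$$

Let $X$ consist of $X_0$ in each of $k$ distinct copies chosen uniformly at random. Then $f(X)=kf_0(X_0)$.

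Suppose that $c_{\lambda_\gamma}(C,X)\le\rho f(X)$. From $f(C)\le\rho kf_0(X_0)$, the set $C$ touches at most $\rho k\beta<N/16$ copies. Each chosen copy that $C$ does not touch contributes $\lambda_\gamma\theta f_0(X_0)$ to $c_{\lambda_\gamma}(C,X)$. So $C$ touches more than $k/2$ of the chosen copies.

For a fixed $C$ touching fewer than $N/16$ copies, this has probability at most

$$2^k(1/16)^{k/2}=2^{-k}<1/T'.$$

By a union bound, some $X$ has $c_{\lambda_\gamma}(C,X)>\rho f(X)$ for every $C\in\mathcal C$. This contradicts the definition of $\rho$. □

**Corollary 2.** *Partition $V$ into $N=s\lceil\log_2s\rceil$ groups of size $s\ge2$, and let $f(X)$ be the number of groups that $X$ touches.*

*(1) If $g$ is submodular, $N$ queries find an optimal solution.*

*(2) For every fixed $\gamma<1$ and $T=n^{O(1)}$, we have $\alpha_f(\gamma,T)=\Omega(\sqrt{n/\log n})$.*

*(3) For fixed $\gamma<1$, no numerator is much harder: every monotone submodular $f$ admits ratio $32\sqrt{n/\gamma}$ with $O(n^4\log n)$ queries to $g$.*

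*Proof.* (1) If $X$ touches $k$ groups, then $g(X)$ is at most $k$ times the largest value of $g$ on a group. So the best single group is optimal.

(2) Apply Theorem 4 with $\theta=s$ and $\beta=L=1$. Here $k=O(\log n)$ and $s=\Theta(\sqrt{n/\log n})$.

(3) By Theorem 3, it suffices to show $\chi_f(\lambda,1)\le2\sqrt{\lambda n}$. Let $x$ be the marginal vector of a random set $X$ with $f(X)\le B$, and let $U=\{v:x_v\ge t\}$ for some $t>0$.

Order $U$ arbitrarily, with successive marginal values $m_v$. Submodularity gives $f(X)\ge\sum_{v\in X\cap U}m_v$. Taking expectations, we get $B\ge tf(U)$. Every $v$ with $x_v>0$ has $f(v)\le B$. So Eq. (6) with $C=U$ gives

$$F(\lambda x)\le B/t+\lambda tnB.$$

Choose $t=1/\sqrt{\lambda n}$. □

Part (1) and the distortion bound in the proof of Theorem 4 also show that the loss depending on $1-\gamma$ in Corollary 1 cannot simply be dropped. At $\gamma=1$ this numerator is solved exactly, although every list of polynomial size has distortion $\Omega(\sqrt{n/\log n})$ at $\lambda=1$.

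## 7 Conclusion

For every monotone submodular numerator, we have determined the guarantee attainable with a given number of queries to a denominator of submodularity ratio at least $\gamma<1$. The result is tight up to a factor $O(\log(n/\gamma)/(1-\gamma))$ in the ratio and a polynomial factor in the number of queries. Greedy restarts from a list independent of the denominator attain it, and a conditional correlation gap of the numerator describes it. For coverage numerators the logarithm is not needed, and the list can be extracted from any competing algorithm.

Three questions remain open. The first is whether the logarithm is necessary for general numerators. The second is whether their lists can be extracted with polynomially many evaluations of $f$ per query. The third is to find a corresponding characterization at $\gamma=1$, where Corollary 2 shows that the answer must be different.
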